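# Random Utility Is the Boundary of Tractability in Multi-agent Influence Games on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Christia et al. (2021) showed that advertisers with divisible budgets have an efficiently computable pure Nash equilibrium when opinions spread linearly. We determine exactly which nonlinear spreading rules share this property. Consider any set of brand-neutral adoption rules that includes simple contagion. If under every rule a node behaves as a random-utility chooser among its neighbors, then every game has a pure equilibrium, no-regret learning converges to equilibrium on average, and there is a fully polynomial randomized approximation scheme. Otherwise some game has no approximate pure equilibrium, and even mixed equilibria are NP-hard to approximate to constant accuracy. The tractable class includes the standard cascade and voter models, but not all submodular rules. For independent cascades our algorithm takes time nearly linear in the network size, independently of the budgets. For indivisible seeds, the same structure gives one seeding lottery that is $(1-1/e)$-stable against every coalition.

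## 1 Introduction

Most models of influence on networks are nonlinear. For a single advertiser, they have a well-developed algorithmic theory (Kempe, Kleinberg, and Tardos 2003). Much less is known for competing advertisers. Pure equilibria can fail to exist (Alon et al. 2010; Tzoumas, Amanatidis, and Markakis 2012), and the general positive results concern best responses and the price of anarchy (Bharathi, Kempe, and Salek 2007; Goyal and Kearns 2012; He and Kempe 2013).

Christia et al. (2021) found a model in which equilibria can be computed for any number of agents. It combines divisible budgets with linear Friedkin-Johnsen dynamics. Linearity is a strong restriction, since the network then affects the game only through one weight per node. How much of the tractability survives without it? For which kinds of consumer behavior does competition have an equilibrium that can be found on every network?

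We answer these questions in the following extension of their game. There are $K$ agents and a set $V$ of $n$ nodes. A node has a state in $X=\{0,1,\dots,K\}$, where $0$ means undecided and $k$ means that it has adopted the brand of agent $k$. Agent $k$ spends $b_{i,k}\ge0$ on node $i$, subject to $\sum_i b_{i,k}\le B_k$.

Node $i$ has priors $s_{i,k}\ge0$ and an exposure time $\tau_i\in(0,\infty]$. During this time, messages for brand $k$ arrive at Poisson rate $a_{i,k}=s_{i,k}+b_{i,k}$, and the first message sets the initial state. With $a_i=\sum_k a_{i,k}$, the initial states are independent and

$$\Pr[x_i=k]=\frac{a_{i,k}}{a_i}\left(1-e^{-\tau_i a_i}\right). \tag{1}$$

For $\tau_i=\infty$ and $\sum_k s_{i,k}=1$, this is the seeding formula of Christia et al.

Nodes then update their states by local *adoption rules*, which treat brands symmetrically. The payoff $u_k$ is the expected weighted fraction of nodes that end in state $k$. We write $W=\sum_k u_k$ and measure the error of a profile by its *gap*

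$$\Gamma(b)=\sum_k\Big(\max_{b'_k}u_k(b'_k;b_{-k})-u_k(b)\Big).$$

A rule is a *random-utility rule* if the node can implement it as follows. Without looking at any states, it draws a ranked list of some of its neighbors. It then copies the first decided neighbor on the list, and is undecided if there is none. The basic example is *simple contagion*, which copies a uniformly random decided neighbor. Our main result is a dichotomy.

**Theorem 1.1.** *Let $K\ge2$, and let $\Phi$ be a set of adoption rules that contains simple contagion of every degree.*

*(a) Suppose every rule in $\Phi$ is a random-utility rule. Then the pure Nash equilibria of every game over $\Phi$ form a nonempty convex set, and the average profile of any no-regret dynamics converges to this set. A pure profile with $\Gamma\le\varepsilon$ can be found with probability $1-\delta$ in time polynomial in the input size, $K$, $1/\varepsilon$ and $\log(1/\delta)$.*

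*(b) Otherwise there is a constant $\varepsilon_0>0$ such that some game over $\Phi$ has no pure profile with $\Gamma\le\varepsilon_0$. Moreover, for games over $\Phi$ it is NP-hard to find even a mixed profile with $\Gamma\le\varepsilon_0$.*

Part (a) covers voter dynamics and the competitive live-edge versions of the independent cascade and linear threshold models. Its proof also covers the game of Christia et al. Part (b) covers majority rule and fixed thresholds of two or more. It also covers some rules with diminishing returns, so the boundary is not submodularity.

We give two further results on the tractable side.

**Theorem 1.2.** *Consider the competitive independent cascade model on a graph with $m$ edges, with all $\tau_i=1$ and $\max_k B_k\ge1$. With high probability, a pure profile with $\Gamma(b)\le\varepsilon W(b)$ can be found in $\tilde O(K^2(n+m)/\varepsilon^3)$ operations.*

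In the classical *indivisible* game, each agent places an integer number of seeds. A seeded node starts with the brand of a uniformly random seed on it, and all other nodes start undecided.

**Theorem 1.3.** *Fix a process with random-utility rules and a total number $B$ of seeds. There is a distribution $\pi$ on $V$ with the following property, however the seeds are divided among agents. If all seeds are drawn independently from $\pi$, every coalition receives at least $1-1/e$ of the largest total payoff it could obtain by a joint deviation. Up to an additive error $\varepsilon$ in this guarantee, $\pi$ can be found in randomized time polynomial in the input size, $B$ and $1/\varepsilon$.*

No efficient algorithm improves this factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$, because the problem of the grand coalition contains maximum coverage (Feige 1998).

The main technical insight is that concavity of advertising payoffs and rationality of consumers are expressed by the same inequalities. Ranked lists compose, so a network of random-utility nodes acts like one random list, and this makes the game socially concave. Conversely, asking for concave payoffs on a few small networks yields the Block-Marschak inequalities of choice theory, which force random utility. Any violated inequality can be amplified until an agent faces a binary choice.

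**Additional Related Work.** Socially concave games and the convergence of regret minimization in them are due to Even-Dar, Mansour, and Nadav (2009). Christia et al. (2021) and Etesami (2021) apply this framework to linear opinion dynamics. Other budget allocation games on networks are studied by Masucci and Silva (2014) and Maehara, Yabe, and Kawarabayashi (2015). Two recent preprints treat divisible seeding of rival cascades on block-structured random graphs (arXiv:2612.18328; arXiv:2612.49570). We know of no earlier characterization of the tractable rules on arbitrary networks.

Several ingredients are borrowed. Dughmi, Roughgarden, and Yan (2011) used Poisson rounding to make coverage functions concave. For a single brand, random-utility rules correspond to the triggering models of Kempe, Kleinberg, and Tardos (2003), whose higher-order inequalities are studied by Chen et al. (2022). Falmagne (1978) proved that the inequalities of Block and Marschak (1960) characterize random utility, and we use the flow proof of Fiorini (2004).

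Reverse sampling is due to Borgs et al. (2014). For one agent, nearly linear time independent of the budget was obtained by Seddighin (2026) and Zhang (2026). Theorem 1.3 uses the minimax approach to stable lotteries (Cheng et al. 2020), with a new choice of mixing weights.

## 2 Preliminaries & Influence Games with General Rules

**Notation.** We write $b_k=(b_{i,k})_i$ for the strategy of agent $k$, $b_{-k}$ for the other strategies, and $[d]=\{1,\dots,d\}$. A *list* is a possibly empty sequence of distinct indices. For a list $L$ and a state vector $x$, let $\operatorname{first}(L,x)$ be the first nonzero state along $L$, or $0$ if there is none.

### The Influence Process

**Definition 2.1.** An *adoption rule* of degree $d$ maps each $x\in X^d$ to a distribution $\varphi(x)$ on $X$. It commutes with permutations of the brands $1,\dots,K$, and it never outputs a brand absent from $x$. We write $\varphi_k(x)$ for the probability of output $k$. The rule is a *random-utility rule* if, for some random list $L$ on $[d]$, $\varphi(x)$ is the law of $\operatorname{first}(L,x)$ for every $x$.

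A *process over $\Phi$* is a finite sequence of updates. Each update replaces the state of one node by applying a rule of $\Phi$ to the current states of specified neighbors. A node may be its own neighbor, so it can keep a brand once adopted. Synchronous rounds are represented by making one copy of the nodes per round. Algorithms receive each random-utility rule as a sampler for its list. The proof of Lemma 4.1 builds such a sampler from the table of the rule.

### The Influence Game

Nodes have values $c_v\ge0$ that sum to one, and $u_k(b)=\sum_v c_v\Pr[v\text{ ends in state }k]$. Budgets may be zero. When $\tau_i=\infty$ we require $\sum_k s_{i,k}>0$. Setting $\psi_i(a)=\int_0^{\tau_i}e^{-ta}\,dt$, we read (1) as $a_{i,k}\psi_i(a_i)$. Mixed profiles are given explicitly with finite support, and their gap is defined using expected payoffs.

A *list game* is a game in which $u_k(b)=\Pr[\operatorname{first}(L,x)=k]$, where $x$ follows (1) and $L$ is an independent random list on $V$ whose law does not depend on $b$.

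**Lemma 2.1.** *A game over random-utility rules is a list game, and its list can be sampled in polynomial time.*

*Proof.* Start with $L_v=(v)$ for every node. When $v$ is updated using the list of neighbors $(v_1,\dots,v_r)$, replace $L_v$ by the concatenation of $L_{v_1},\dots,L_{v_r}$, keeping only first occurrences. By induction, the state of $v$ is always $\operatorname{first}(L_v,x)$. Output the final $L_v$ for a node $v$ drawn from $c$. □

The game of Christia et al. is also a list game. Their payoffs $f_k$ are convex, nondecreasing and constant-sum. For $k\ne l$, the sum $f_k(z)+f_l(\mathbf 1-z)$ is then constant, so all the $f_k$ are affine with a common slope. Limiting Friedkin-Johnsen opinions are convex combinations of internal opinions. Hence, up to scaling and shifting payoffs, their game is the case in which $L$ has length one.

## 3 Scalable Solution Methods for Random-utility Rules

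We prove Theorem 1.1(a) for all list games, after three lemmas. Let $u_k^L$ and $W^L$ denote the payoffs and their sum for a fixed list $L$.

**Lemma 3.1.** *The function $W^L$ is concave in $b$. The function $u_k^L$ is convex in $b_{-k}$, and it is concave and nondecreasing in $b_k$. The same holds for $W$ and $u_k$.*

*Proof.* Cut $L$ after its first node of infinite exposure, if there is one, and number its nodes $1,\dots,r$. Then

$$u_k^L=\sum_{j=1}^r a_{j,k}\int_0^{\tau_j}\exp\Big(-ta_j-\sum_{h<j}\tau_ha_h\Big)dt,\qquad W^L=1-\exp\Big(-\sum_{j=1}^r\tau_ja_j\Big). \tag{2}$$

Thus $W^L$ is concave and nondecreasing. For fixed $b_k$, the payoff $u_k^L$ is a nonnegative mixture of exponentials of nonincreasing affine functions of $b_{-k}$. It is therefore convex and nonincreasing in $b_{-k}$. It follows that $u_k^L=W^L-\sum_{l\ne k}u_l^L$ is concave and nondecreasing in $b_k$. Averaging over $L$ preserves these properties. □

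The next lemma is the argument of Even-Dar, Mansour, and Nadav (2009).

**Lemma 3.2.** *If $\bar b$ is the average of $b^1,\dots,b^T$, then for every profile $b'$,*

$$\sum_k u_k(b'_k;\bar b_{-k})-W(\bar b)\le\frac1T\sum_{t,k}\big(u_k(b'_k;b^t_{-k})-u_k(b^t)\big).$$

*Proof.* Apply Jensen's inequality to each $u_k(b'_k;\cdot)$ and to $-W$. □

**The Algorithm.** Fix $\varepsilon\le1/2$ and a positive distribution $\mu$ on $V$. Call a strategy *padded* if it equals $B_k((1-\varepsilon)p+\varepsilon\mu)$ for a distribution $p$. By monotonicity, concavity and nonnegativity, the best padded response earns at least $1-\varepsilon$ times the best response.

In round $t$, agent $k$ plays the padded strategy given by $p_k^t$, where $p_k^1$ is uniform. We sample one list $L_t$ and set

$$g^t_{k,i}=(1-\varepsilon)B_k\frac{\partial u_k^{L_t}}{\partial b_{i,k}}(b^t),\qquad p^{t+1}_{k,i}\propto p^t_{k,i}\left(1+\varepsilon g^t_{k,i}/G\right).$$

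Here $G\ge1$ is any upper bound on the numbers $g^t_{k,i}$. Concavity gives $\sum_i b_{i,k}\,\partial u_k^L/\partial b_{i,k}\le u_k^L$. Hence

$$0\le g^t_{k,i}\le\frac1{\varepsilon\mu_i},\qquad Z_t:=\sum_k\langle p_k^t,g_k^t\rangle\le W^{L_t}(b^t)\le1. \tag{3}$$

These bounds do not involve the budgets.

**Lemma 3.3.** *Let $\ell=\ln((nK+2)/\delta)$. With probability at least $1-\delta$, for all $T$ simultaneously, the average $\bar b$ of the first $T$ profiles satisfies*

$$\sum_k\max_{b'_k\text{ padded}}u_k(b'_k;\bar b_{-k})\le(1+O(\varepsilon))W(\bar b)+O\Big(\frac{KG\ell}{\varepsilon T}\Big), \tag{4}$$

$$\sum_{t\le T}W^{L_t}(b^t)\le(1+\varepsilon)TW(\bar b)+\ell/\varepsilon. \tag{5}$$

*Proof.* For $y\in[0,1]$ we have $(1-\varepsilon)\varepsilon y\le\ln(1+\varepsilon y)\le\varepsilon y$. Comparing the unnormalized weight of node $i$ with the total weight gives

$$(1-\varepsilon)\sum_t g^t_{k,i}\le\sum_t\langle p_k^t,g_k^t\rangle+(G/\varepsilon)\ln n.$$

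Let a hat denote expectation conditional on earlier rounds. For an adapted sequence $y_t\in[0,H]$, each of the bounds

$$(1-\varepsilon)\sum_{t\le T}\hat y_t\le\sum_{t\le T}y_t+\frac{H\ell}\varepsilon,\qquad\sum_{t\le T}y_t\le(1+\varepsilon)\sum_{t\le T}\hat y_t+\frac{H\ell}\varepsilon$$

holds for all $T$ with probability at least $1-e^{-\ell}$. Indeed, the conditional mean of $e^{\pm\varepsilon y_t/H}$ is at most $\exp((e^{\pm\varepsilon}-1)\hat y_t/H)$, so the maximal inequality for nonnegative supermartingales applies.

Use the first bound for every $g_{k,i}$. Use the second for $Z_t$ and for $W^{L_t}(b^t)$. The latter gives (5), by concavity of $W$. The other bounds combine to give

$$(1-\varepsilon)^2\sum_k\max_i\sum_t\hat g^t_{k,i}\le(1+\varepsilon)\sum_t\hat Z_t+3KG\ell/\varepsilon.$$

By concavity, the total regret against padded strategies is at most $\sum_k\max_i\sum_t\hat g^t_{k,i}-\sum_t\hat Z_t$. By (3), $\sum_t\hat Z_t\le TW(\bar b)$. Lemma 3.2 now gives (4). □

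*Proof (of Theorem 1.1(a)).* A game with compact convex strategy sets and continuous payoffs that are concave in each player's own strategy has a pure equilibrium (Rosen 1965). Lemma 3.1 gives these conditions. It also shows that $\Gamma$ is convex, so the equilibrium set $\{\Gamma=0\}$ is convex.

Under no-regret dynamics, Lemma 3.2 gives $\Gamma(\bar b)\to0$. By continuity and compactness, $\bar b$ approaches the equilibrium set.

For computation, take $\mu$ uniform, $G=n/\varepsilon$ and $T=\lceil Kn\ell/\varepsilon^3\rceil$. Then (4) gives $\Gamma(\bar b)=O(\varepsilon)$, and we rescale $\varepsilon$. Rounding each $g^t_{k,i}$ to within $\varepsilon/K$ adds only $O(\varepsilon)$ to the gap, so polynomially many bits suffice. □

## 4 Obstructions for Every Other Rule

We first find an inequality violated by each rule that is not a random-utility rule. We then turn the violation into a binary choice.

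### A Local Characterization

For $x\in X^d$ and $S\subseteq[d]$, let $x^S$ be $x$ with the entries in $S$ overwritten by brand $1$. For $Y=\{1\}$ or $Y=\{0,1\}$, define the *test function* $F_{x,Y}(S)=\sum_{k\in Y}\varphi_k(x^S)$. By Möbius inversion, it has a unique expansion

$$F(S)=F(\emptyset)+\sum_{\emptyset\ne A\subseteq[d]}\kappa_A\,\mathbf 1[A\cap S\ne\emptyset]. \tag{6}$$

**Lemma 4.1.** *A rule is a random-utility rule if and only if all coefficients $\kappa_A$ of all its test functions are nonnegative.*

*Proof.* For a fixed list, each test function is either constant or the indicator that $S$ meets a certain prefix. Averaging over lists proves necessity.

Conversely, suppose all coefficients are nonnegative. In particular, all test functions are submodular.

*Step 1: two brands.* Fix $T\subseteq[d]$. For $S\subseteq T$, let $h(S)$ be the probability of output $1$ when the input is $1$ on $S$, $2$ on $T\setminus S$, and $0$ elsewhere. Take the background $x$ that is $2$ on $T$ and $0$ elsewhere. On subsets of $T$, its two test functions are $h(S)$ and, by brand symmetry, $1-h(T\setminus S)$.

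Both are submodular, so $h$ is modular. Since $h(\emptyset)=0$, we have $h(S)=\sum_{i\in S}\rho(i,T)$ for some numbers $\rho(i,T)\ge0$.

*Step 2: all brands.* Let $x$ have support $T$, and obtain $x'$ by changing its $1$s to $2$s. On subsets of $T$, the function $F_{x',\{1\}}-h$ is submodular. It vanishes at $\emptyset$, at $T$, and, by brand symmetry, at every $T\setminus\{i\}$.

Its marginals at the top are zero, so by submodularity it is nondecreasing. It is therefore identically zero. Evaluating at $\{i:x_i=1\}$ and using symmetry gives

$$\varphi_k(x)=\sum_{i:\,x_i=k}\rho(i,T)\qquad(k\ge1). \tag{7}$$

Put $\rho(0,T)=1-\sum_{i\in T}\rho(i,T)$.

*Step 3: the Block-Marschak inequalities.* By (6), $1-F(S)=1-F([d])+\sum_A\kappa_A\mathbf 1[S\subseteq[d]\setminus A]$. This is a nonnegative combination of indicators $\mathbf 1[S\subseteq U]$.

We have $\rho(0,T)=1-F_{\mathbf 0,\{1\}}(T)$. For $i\in T$ we have $\rho(i,T)=1-F_{x,\{0,1\}}(T\setminus\{i\})$, where $x$ is $2$ at $i$ and $0$ elsewhere. So there are numbers $q(i,U)\ge0$ with

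$$\rho(i,T)=\sum_{U\supseteq T}q(i,U)\qquad(i\in T\cup\{0\}). \tag{8}$$

*Step 4: a random list.* Following Fiorini (2004), send flow $q(i,U)$ from each set $U$ to $U\setminus\{i\}$, and flow $q(0,U)$ from $U$ to a sink. No arc enters the family $\{U:U\supseteq T\}$. By (8), the flow leaving it is $\rho(0,T)+\sum_{i\in T}\rho(i,T)=1$. This holds for every $T$, so by Möbius inversion the net outflow is $1$ at $[d]$ and $0$ at every other set.

Decompose this unit flow into paths, and list the elements deleted along a random path. The first listed element of $T$ is $i$ exactly when the path leaves $\{U:U\supseteq T\}$ by deleting $i$. This has probability $\rho(i,T)$, so by (7) the list implements $\varphi$. □

For example, let $d=3$. Suppose a node with $j$ decided neighbors copies a random one of them with probability $\min(j,2)/2$. Adoption has diminishing returns, but $F_{\mathbf 0,\{1\}}$ has $\kappa_{[3]}=-1/2$.

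### Simulating Private Controls

From now on, fix a rule $\varphi\in\Phi$ that is not a random-utility rule. Its degree is at least two, since every rule of smaller degree is a random-utility rule.

In a *port game*, agents 1 and 2 own disjoint sets of ports. Agent $k$ chooses rates $r_p\ge0$ for its ports, with total at most $B_k$. Independently, port $p$ takes its owner's brand with probability $1-e^{-r_p}$, and is otherwise undecided. The ports feed an acyclic circuit with four kinds of nodes:

- constants;
- nodes that apply $\varphi$;
- *merges*, which apply simple contagion;
- *priority nodes* $x\triangleright y$, which copy $x$ if it is decided and otherwise copy $y$.

Nodes have nonnegative values. The payoff $v_k(r)$ is the expected value of the nodes in state $k$, plus a linear term $\sum_p\omega_pr_p$ over the ports of $k$. The coefficients $\omega_p$ may have either sign.

The *size* $\nu$ is the number of nodes and wires plus $B_1+B_2$. The game is *$C$-local* if all $|\omega_p|\le C$ and the total value reachable from any one port or node is at most $C$.

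**Lemma 4.2.** *Fix $C\ge1$ and $\eta'>0$. Given a $C$-local port game, one can build in polynomial time an influence game over $\varphi$ and simple contagion, with all $\tau_i=1$ and total value $O(\nu)$. There are efficient maps $b_k\mapsto r_k$ and $r'_k\mapsto b'_k$, the latter for vectors with entries at most $C$, such that before values are normalized,*

$$\sum_{k=1}^2\big(u_k(b'_k;b_{-k})-u_k(b)\big)\ge\sum_{k=1}^2\big(v_k(r'_k;r_{-k})-v_k(r)\big)-\eta'\nu. \tag{9}$$

*Proof.* Give any further agents budget zero. For now, keep exact constants and priority nodes. Give agent $k$ an additional $\lceil B_k\rceil$ isolated ports with $\omega_p=0$.

Replace every port by a merge of $N$ *sources*, which are nodes with no priors that are never updated. For each source $i$ of a port $p$ owned by $k$, add a *bonus node* $i\triangleright(3-k)$ of value $6C+\omega_p$, where $3-k$ is a constant.

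Given $b_k$, let $r_p$ be its spending on the sources of its own port $p$. Let $\chi_k$ be its total spending on the opponent's sources. Given $r'_k$, assign the unused budget to the isolated ports, at most $1$ to each. Then spread each port's rate evenly over its sources to obtain $b'_k$.

We measure an agent's bonus payoff relative to what it would receive by spending nothing. Spending $y$ on its own source gains at most $(6C+\omega_p)y$. Spending $y$ on an opponent's source, where the opponent spends $y'$, gains at most

$$7C\int_0^1y'e^{-ty'}(1-e^{-ty})\,dt\le7Cy/e\le3Cy.$$

So the bonus gain of $b_k$ is at most $6CB_k+\sum_p\omega_pr_p-3C\chi_k$. Since $\psi_i(a)\ge1-a$, the bonus gain of $b'_k$ is at least $6CB_k+\sum_p\omega_pr'_p-7C^2\nu/N$.

Now consider the original circuit. If we delete all messages sent to an opponent's sources, it behaves as in the port game. Each deleted message affects value at most $C$. Its contribution to $u_k(b)$ is therefore within $C(\chi_1+\chi_2)$ of the port game value. Its contribution to $u_k(b'_k;b_{-k})$ is within $C\chi_{3-k}$ of the port game value. Summed over $k$, these errors total $3C(\chi_1+\chi_2)$, and the bonus terms cancel them. This proves (9) with error $14C^2\nu/N$.

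It remains to remove the auxiliary node types. Replace $x\triangleright y$ by a merge of $y$ and $N'$ copies of $x$, where a copy is a merge with one input. Replace the constant $0$ by a merge with no inputs. Replace a constant $k\ge1$ by a node with prior $s_{i,k}=N'$ that is never updated.

A priority node now errs with probability at most $1/N'$. A constant that receives spending $y$ errs with probability at most $e^{-N'}+y/N'$. The expected number of errors is $O(N\nu/N')$, and each affects value $O(C)$. Choose the constants $N$ and then $N'$ large enough. □

Node values and rates can be rounded to rationals of constant precision within the error of (9). We may therefore use real constants in port games.

### A Binary Choice

**Lemma 4.3.** *There are distinct $y_0,y_1\in[0,1]$, depending only on $\varphi$, with the following property. For any reals $w_0,w_1,Q$ and any $\eta>0$, there is a circuit on ports of agent 1 with an output node in state $0$ or $1$. Write $y(r)$ for the probability that the output is $0$. Up to an additive constant, the circuit contributes to $v_1$ a function $P(r)$ such that:*

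1. *There are rates $r^0,r^1$ with $y(r^\beta)=y_\beta$ and $P(r^\beta)=w_\beta$.*
2. *Every $r\ge0$ either has $P(r)\le-Q$, in which case we call it bad, or satisfies $|y(r)-y_\beta|\le\eta$ and $P(r)\le w_\beta+\eta$ for some $\beta$.*

*Proof.* By Lemma 4.1, some test function $F_{x,Y}$ has a coefficient $\kappa_{A^*}<0$. Create one port for every nonempty $S\subseteq[d]$. For nonempty $A$, put

$$\lambda_A=\sum_{S\cap A\ne\emptyset}r_S,\qquad\lambda_*=\lambda_{A^*}.$$

The linear map $r\mapsto\lambda$ is invertible. Indeed, $\lambda$ determines all the sums $\sum_{S\subseteq U}r_S$, and Möbius inversion recovers $r$.

Create a $\varphi$ node whose $j$th input is $(\text{merge of the ports containing }j)\triangleright x_j$. If $Y=\{0,1\}$, follow it by $\triangleright\,1$. By (6), the resulting *test node* has state $1$ with probability $F(\emptyset)+\sum_A\kappa_A(1-e^{-\lambda_A})$. Also let $o_A$ be the merge of the ports that meet $A$. It has state $1$ with probability $1-e^{-\lambda_A}$. The output is $o_{A^*}$, so $y(r)=e^{-\lambda_*}$.

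Let $t_A$ be the tangent line to $e^{-\lambda}$ at the value that $\lambda_A$ takes when $r=\mathbf 1$. Define

$$\Pi(r)=\sum_{A\ne A^*}\big(e^{-\lambda_A}-t_A(\lambda_A)\big)\ge0.$$

Since $d\ge2$, each $S$ meets some $A\ne A^*$. So $\Pi$ grows at least linearly as $\|r\|\to\infty$ in the nonnegative orthant. Its zero set $I$ is the intersection of the orthant with a line through $\mathbf 1$. Thus $I$ is a compact segment along which $\lambda_*$ varies. Let $r^0,r^1$ be its endpoints, and put $y_\beta=y(r^\beta)$.

Give the test node value $D'$. For $A\ne A^*$, give $o_A$ value $D-D'\kappa_A$, which is nonnegative for large $D$. The linear term is free, so we can arrange that

$$P(r)=h(\lambda_*)+D'|\kappa_{A^*}|\big(e^{-\lambda_*}-\bar h(\lambda_*)\big)-D\,\Pi(r).$$

Here $h$ and $\bar h$ are the affine functions that take the values $w_\beta$ and $y_\beta$, respectively, at the endpoints. Property 1 follows.

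By strict convexity, the middle term is negative in the interior of $I$. For large $D'$, every point of $I$ therefore satisfies property 2 with strict inequalities. By continuity, property 2 holds on a neighborhood of $I$ for all $D\ge0$. Outside this neighborhood, $\Pi(r)=\Omega(1+\|r\|)$, while the other terms are $O(1+\|r\|)$. For large $D$, all these remaining points are bad. □

We call this circuit a *bit*. By brand symmetry, agent 2 can have bits as well. To *round* a bit, move its rates to $r^0$ if they are bad, and otherwise to the $r^\beta$ given by property 2.

*Proof (of Theorem 1.1(b)).* Let $\Delta=|y_0-y_1|$. In both constructions, choose budgets proportional to the number of bits and large enough to allow every rounded strategy.

*Nonexistence.* Give agent 1 two bits and agent 2 one bit. Denote their outputs, and also the probabilities that these are undecided, by $y,y'$ and $z$. Add a merge of $y$ and $y'$ with value $2$, and nodes $z\triangleright y$ and $y'\triangleright z$ with value $1$ each. These nodes contribute

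$$2(1-yy')+z(1-y)+(1-y')\ \text{ to }v_1,\qquad(1-z)+y'(1-z)\ \text{ to }v_2.$$

For the three bits, take $w_\beta$ equal to $\frac32y_\beta^2$, $y_\beta^2+y_\beta$ and $\frac12y_\beta^2$, respectively. Take $Q=5$. Up to terms that depend only on the opponent, the payoffs at rounded profiles are

$$v_1=\tfrac{\Delta^2}2\big(2\cdot\mathbf 1[y\ne y']+\mathbf 1[y\ne z]\big),\qquad v_2=\tfrac{\Delta^2}2\,\mathbf 1[z\ne y'].$$

Agent 1's best rounded response has $y'=z$, while agent 2's has $z\ne y'$. So at every rounded profile, some agent can gain at least $\Delta^2/2$.

Now take arbitrary rates. An agent loses at most $O(\eta)$ by rounding its own bits. If one of them is bad, it gains at least $1-O(\eta)$, because the added nodes have total value $4$. If no bit is bad, each rounded deviation gains at least what it gains at the rounded profile, minus $O(\eta)$.

In every case there are rounded deviations with total gain at least $\Delta^2/2-O(\eta)$. Choose $\eta$ small, and apply Lemma 4.2 with small $\eta'$. In the resulting game, the gap of every pure profile exceeds a positive constant.

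*Hardness.* There is a constant factor below $1$ within which it is NP-hard to approximate maximum cut in cubic graphs (Alimonti and Kann 2000). Given a cubic graph with $n_0$ vertices, give agent 1 a bit for each vertex, with $w_\beta=\frac32y_\beta^2$ and $Q=3$. For each edge, add a merge of the two outputs with value $1$. Agent 2 gets budget zero.

An edge contributes $1-yy'=1+\frac12(y-y')^2-\frac12y^2-\frac12y'^2$. So at a rounded strategy, $v_1$ is a constant plus $\Delta^2/2$ times the size of the corresponding cut. Rounding an arbitrary strategy loses at most $4\eta n_0$.

This port game has size $O(n_0)$ and is $C$-local for a constant $C$. Apply Lemma 4.2, and suppose we find a mixed profile with $\Gamma\le\varepsilon_0$. Average (9) over the profile, using a maximum cut as the deviation. Some strategy in the support then rounds to a cut within

$$\frac2{\Delta^2}\big(4\eta n_0+\eta'\nu+O(\varepsilon_0\nu)\big)$$

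of the maximum. Choosing $\eta$, then $\eta'$, then $\varepsilon_0$ makes this an arbitrarily small multiple of $n_0$. Since the maximum cut is at least $3n_0/4$, this proves NP-hardness. □

## 5 Case Study: Competitive Cascades

### Switching and Selection

In the two-brand model of Goyal and Kearns (2012), a decided node keeps its brand. In their parametric family, an undecided node adopts with probability $x^\gamma$, where $x$ is the fraction of its neighbors that are decided and $\gamma>0$. It picks brand 1 with probability $y^\zeta/(y^\zeta+(1-y)^\zeta)$, where $y$ is that brand's share of the decided neighbors.

With $d\ge3$ neighbors, this is a random-utility rule exactly when $\gamma\le1$ and $\zeta=1$. For necessity, (7) at $y=1/d$ forces $\zeta=1$, and submodularity forces $\gamma\le1$.

For sufficiency, $x^\gamma$ is either linear or a positive mixture of the functions $1-e^{-tx}$. It is therefore the probability that a symmetrically distributed random set of neighbors contains a decided one. The node lists itself first, followed by this set in uniformly random order.

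### Independent Cascades in Nearly Linear Time

In the model of Bharathi, Kempe, and Salek (2007), each edge is independently live with a given probability and has an independent exponential delay. A node takes the first brand that reaches it. This is a list game: draw $v$ from $c$, and list the nodes that can reach $v$ by increasing delay, starting with $v$. We count arithmetic operations, exponentials and random draws at unit cost.

*Proof (of Theorem 1.2).* Put $M=n+m$ and $B=\max_kB_k$. Give node $i$ weight $w_i=1+\operatorname{indeg}(i)$, and let $\mu_i=w_i/M$. Additional spending $y$ produces an additional message with probability at most $y$, so $\partial u_k^L/\partial b_{i,k}\le1$. By (3), we may take $G=\min(B,M/\varepsilon)$.

Let $J=\ln(2KM/\varepsilon^2)$ and $w^*=MJ/(\varepsilon B)$. Cut each list as soon as its weight reaches $w^*$, and use primes for the resulting list game. At a padded profile, a list that was cut has total message rate at least $J$. Thus $0\le u_k-u'_k\le e^{-J}$. Every list is nonempty and $B\ge1$, so $W'\ge\varepsilon/(2M)$. The total truncation error is therefore at most $Ke^{-J}\le\varepsilon W'$.

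Run the algorithm on the truncated game. Write $Y_t=W^{L'_t}(b^t)$, and stop when $\sum_tY_t$ first reaches $N=KG\ell/\varepsilon^2$. By (5), $TW'(\bar b)\ge N/3$. The last term of (4) is then $O(\varepsilon W'(\bar b))$. Undoing truncation and padding gives $\Gamma(\bar b)=O(\varepsilon W(\bar b))$.

To generate a list, run Dijkstra's algorithm backwards and sample edges as they are scanned. The edges of the node that crosses the cutoff need not be scanned. Prefix and suffix sums in (2) give all derivatives in $O(K|L'_t|)$ operations, and only listed coordinates change weight. We maintain averages lazily, using the running sum of the reciprocal of each agent's total weight. A round therefore costs

$$O\big((K+\log n)\min(w(L'_t),w^*+1)\big).$$

Padding gives $Y_t\ge\frac12\min(1,w(L'_t)/w^*)$, so this cost is $O((K+\log n)(w^*+1)Y_t)$. Finally, $\sum_tY_t\le N+1$ and $G(w^*+1)\le M(J+1)/\varepsilon$. The total is $\tilde O(K^2M/\varepsilon^3)$. □

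### Coalitions with Indivisible Seeds

*Proof (of Theorem 1.3).* Put $\alpha=1-1/e$, and write $b=B\pi$ for the vector of expected seed counts. Represent the nodes of a list $L$ by consecutive unit intervals. Give each seed a uniform position in its node's interval, so that the earliest seed wins. View vectors on $V$ as step functions on these intervals. Put $y(t)=\int_0^tb$ and $W(b)=\mathbb E[1-e^{-y(|L|)}]$.

A coalition with $\sigma B$ seeds receives $\sigma\,\mathbb E[1-(1-y(|L|)/B)^B]\ge\sigma W(b)$ if it follows $\pi$. Suppose it deviates to seed counts $z$. The density $f$ of its earliest position satisfies $0\le f\le z$ and $\int f\le1$. No other seed precedes $t$ with probability at most $e^{-(1-\sigma)y(t)}$. So the deviation earns at most

$$\Lambda_\sigma(b,z)=\mathbb E_L\max_{0\le f\le z,\ \int f\le1}\int f(t)e^{-(1-\sigma)y(t)}dt.$$

It suffices to find $b$ with $\Psi(b):=\max_{\sigma,z}[\alpha\Lambda_\sigma(b,z)/\sigma-W(b)]\le0$. Here we allow fractional $z\ge0$ of total $\sigma B$.

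Each function in brackets is continuous and convex in $b$. If no suitable $b$ existed, compactness and the minimax theorem would give a finite convex combination of them that is positive everywhere. Let it have weights $\lambda_j$ and deviations $(\sigma_j,z_j)$, ordered so that $\sigma_1\ge\sigma_2\ge\cdots$. We construct a point where it is not positive.

Set $\theta_0=0$ and define

$$1-e^{-\theta_j}=\alpha(\lambda_1+\dots+\lambda_j),\qquad\beta_j=\theta_j-\theta_{j-1},\qquad b=\sum_j\beta_jz_j/\sigma_j.$$

The last $\theta_j$ equals $1$, so $b$ has total $B$. Fix $L$ and maximizers $f_j$. Let $g_j=\beta_jf_j/\sigma_j$ and $t_j=\int g_j$. Then $\sum_jg_j\le b$ and $\sigma_jt_j\le\beta_j$. Since $\alpha\lambda_j=\beta_j\int_0^1e^{-\theta_{j-1}-\xi\beta_j}d\xi$, the contribution of $L$ to $\sum_j\alpha\lambda_j\Lambda_{\sigma_j}/\sigma_j$ is at most

$$\sum_j\int_0^1\!\!\int g_j(t)\exp\Big(-\sum_{h<j}\sigma_ht_h-\xi\sigma_jt_j-(1-\sigma_j)y(t)\Big)\,dt\,d\xi. \tag{10}$$

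Hold $g_j$, $t_j$ and $y$ fixed. Then (10) is convex in $(\sigma_j)_j$ on the simplex $1\ge\sigma_1\ge\sigma_2\ge\cdots\ge0$. So it suffices to bound it at a vertex, where the first $p$ coordinates are $1$ and the rest are $0$.

Let $E=\sum_{j\le p}t_j$ and $g=\sum_{j>p}g_j$. The first $p$ terms telescope to $1-e^{-E}$. Since $y(t)\ge\int_0^tg$, the remaining terms total

$$e^{-E}\int ge^{-y}\le e^{-E}\big(1-e^{-\int g}\big).$$

Hence (10) is at most $1-e^{-\sum_jt_j}\le1-e^{-y(|L|)}$. Averaging over $L$ shows that the combination is at most zero at $b$, as required.

For computation, use the empirical law of $O((B\log(2n)+\log(1/\delta))/\varepsilon^2)$ lists. There are at most $Bn^B$ pairs consisting of a coalition size and a placement of all seeds. By Hoeffding's inequality, all their payoffs are preserved within $\varepsilon$ with probability $1-\delta$.

For the empirical law, $\Lambda_\sigma$ is explicit: the best $f$ equals $z$ until its integral reaches $1$. It is convex in $b$, concave in $z$, and $1$-Lipschitz in each in the $\ell_1$ norm. Subgradient methods for the inner maximization and the outer minimization therefore find $b$ with $\Psi(b)\le\varepsilon$ in polynomial time. Rescaling $\varepsilon$ completes the proof. □

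## 6 Conclusions & Future Research

For brand-neutral dynamics that include simple contagion, one condition decides both whether pure equilibria always exist and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, whether equilibria can be approximated efficiently. Nodes must be random-utility choosers among their neighbors. By Lemma 4.1, this can be checked one rule at a time, without knowing the network.

The dichotomy assumes the seeding law (1) and node values shared by all agents. It remains open to classify rule sets that omit simple contagion, and rules that favor particular brands.

## Broader Impact

Faster equilibrium computation can serve public information campaigns as well as manipulation. The dichotomy also limits what such predictions can claim. Under behavior such as conformity to a majority, a stable allocation of advertising need not exist.
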